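# BEYOND THE HORIZON: GAP-SCALED STEPS MAKE EXACT NATURAL POLICY GRADIENT HORIZON-FREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The standard rates for natural policy gradient grow with the horizon, even when the initial policy is within a few nats of an optimal one. We remove this dependence for tabular softmax policies with exact action values. Consider any finite terminating Markov decision process with nonnegative rewards and values at most $R$. After $T\ge3$ steps of size $1/R$, the value falls short of any stationary comparator by at most $eRK/(T-e)$, where $K$ is the KL divergence of the comparator's trajectory law from the initial one. No horizon, discount factor, dimension or mismatch coefficient appears. A general constant step $\eta$ costs a factor $e^{\eta R}$, and the coefficient of $\eta R$ in this exponent is optimal. Policy iteration and fixed-step projected Q-ascent admit no bound of this kind. In the worst case, no choice of steps improves the order $K/T$ by more than a factor $\log T$. If an optimal policy has divergence at most $K$ from every state, steps inversely proportional to a bound on the largest value gap reach accuracy $\varepsilon$ in $O((K+1)\log^2(R/\varepsilon))$ iterations. For schedules fixed in advance, the exponent $2$ cannot be lowered, even at polynomial cost in $K$.

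## 1 INTRODUCTION

Policy optimization is often applied to a policy that is already competent. A language model may make thousands of decisions per episode and still produce an optimal answer one time in twenty. An optimal policy is then about three nats away in trajectory KL divergence $K$. The standard guarantee for natural policy gradient (NPG) makes little use of this. For rewards in $[0,1]$ and discount $\gamma$, it bounds the error after $T$ steps of size $\eta$ by

$$\frac{K}{\eta T}+\frac{1}{(1-\gamma)^2T} \tag{1}$$

(Agarwal et al., 2021; Xiao, 2022). The second term is the horizon times the value range, divided by $T$. It survives however good the start is. The bound also suggests that a longer step never hurts.

Anonymous (2027) argues that a trust radius is an incomplete guide to step length, and that the gap to a certified objective bound should also limit the step. That paper's global rates need the exact optimal value, together with convexity or a Polyak–Łojasiewicz inequality. This leaves a basic question: what does scaling by an objective bound achieve in an arbitrary Markov decision process (MDP)?

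We show that it removes the horizon. The gap enters through its reciprocal, so the quantity to keep bounded is step size times gap.

There are three results. First, a step cap of $1/R$ eliminates the second term of (1) at the cost of a constant factor in the first, for every stationary comparator (Theorem 1). Second, exceeding this cap has an exponential worst-case price, and we identify the exponent (Theorem 2). In particular, conservative steps can beat greedy improvement by an unbounded factor even when evaluation is exact. Third, enlarging the step as the gap shrinks gives a horizon-free complexity of order $\log^2(1/\varepsilon)$, and the square is necessary for predetermined schedules (Theorems 3 and 4). All results concern finite MDPs with exact action values.

## 2 SETUP AND RELATED WORK

**Objective.** The state and action sets are finite. The kernel $P(\cdot\mid s,a)$ is substochastic, and its missing mass terminates the episode. This covers finite horizons, by including time in the state, and discounting, by absorbing $\gamma$ into $P$. Policies are stationary. Write $V^\pi$ for expected total reward, $Q^\pi=r+PV^\pi$, and $P^\pi$ for the state kernel under $\pi$. Functions of the state vanish at termination. A policy is *optimal* if it attains $V^\star$ at every state.

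**Assumption 1.** *Every policy terminates almost surely, rewards are nonnegative, and $V^\star\le R$. The initial policy $\pi_0$ has full support.*

No bound on the termination time is assumed. The only objective information is $R$, and all action values lie in $[0,R]$.

**Update and divergence.** For tabular softmax policies, a natural-gradient step (Kakade, 2002; Agarwal et al., 2021) is

$$\pi_{t+1}(a\mid s)\propto\pi_t(a\mid s)\,e^{\eta_tQ_t(s,a)},\qquad \eta_t>0, \tag{2}$$

where $Q_t=Q^{\pi_t}$. Put $V_t=V^{\pi_t}$, $\Delta_t=V^\star-V_t$ and $S_T=\sum_{t<T}\eta_t$. Exponential tilting does not decrease the mean of $Q_t(s,\cdot)$. Policy improvement therefore gives $V_{t+1}\ge V_t$ and $Q_{t+1}\ge Q_t$.

For a comparator policy $u$, the divergence between trajectory laws started at $s$ is

$$K_s(u\|\pi)=\mathbb E^u_s\sum_h\mathrm{KL}\big(u(\cdot\mid s_h)\,\|\,\pi(\cdot\mid s_h)\big).$$

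**Rates for natural policy gradient.** Barua & Khodadadian (2026a;b) give finite-horizon upper and lower bounds of order $H^2\log|\mathcal A|/T$ for constant steps from the uniform policy. In that setting $R\le H$ and $K\le H\log|\mathcal A|$, so Theorem 1 recovers the same order. Increasing or adaptive steps give linear rates, with iteration counts at least proportional to $1/(1-\gamma)$ (Khodadadian et al., 2021; Xiao, 2022; Johnson et al., 2023; Nanda & Chen, 2026). Johnson et al. show that this dependence is necessary for a worst-case initial policy. Our lower bounds reuse their idea of a chain along which improvement travels one stage per iteration.

**Continuous time.** The closest positive result is due to Müller & Cayci (2024). They identify the natural-gradient flow with the path of KL-regularized optimal policies, which gives error $K/S$ at flow time $S$. The horizon term in (1) is a discretization error. We are not aware of an earlier $O(K/T)$ bound for (2) without such a term.

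**Proof ingredients.** A KL potential at each state goes back to Even-Dar et al. (2009). Unnormalized relative entropy is a standard tool for multiplicative updates (Kivinen & Warmuth, 1997). Bellman inequalities for time-averaged values appear in Vieillard et al. (2020). The new ingredient is a potential that weights excess and missing probability differently, with weights that decrease as values improve.

**Other related questions.** Polyak steps (Polyak, 1987; Li et al., 2024) are proportional to the objective gap, and we make no claim about them. Horizon-free *sample* complexity is a separate, well-studied subject (Jiang & Agarwal, 2018; Zhang et al., 2022). Here we count policy updates.

## 3 HORIZON-FREE STEPS FROM AN OBJECTIVE BOUND

**Theorem 1 (Horizon-free convergence).** *Under Assumption 1, run (2) with any steps $\eta_t\le\bar\eta$.*

*(a) Suppose $\beta:=e^{-\bar\eta R}S_T-\bar\eta>0$. Then, for every policy $u$ and state $s$,*

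$$V^u(s)-V_T(s)\le\frac{K_s(u\|\pi_0)}{\beta}. \tag{3}$$

*For $\eta_t=1/R$ and $T\ge3$, the right side is $eR\,K_s(u\|\pi_0)/(T-e)$.*

*(b) If $u$ is optimal, then for every $T\ge1$ and state $s$,*

$$\Delta_T(s)\le\frac{e^{\bar\eta R}\,K_s(u\|\pi_0)}{S_T}. \tag{4}$$

The usual analysis of exponential weights leaves an additive error at each state. These errors sum to the horizon term in (1). The following inequality has no such error, because it uses the fact that every action's value increases over time.

Define $\phi(x,w)=x\log(x/w)-x+w\ge0$, and

$$\omega(A)=\begin{cases}e^{-A},&A\ge0,\\ 1-A,&A<0.\end{cases}$$

**Lemma 1 (Exponential weights with improving payoffs).** *Let $q_0\le q_1\le\dots\le q_T$ be real vectors on a finite set, ordered coordinatewise. Let $p_0$ be a positive probability vector, $\lambda_t\in[0,1]$, and $p_{t+1}\propto p_te^{\lambda_tq_t}$. Set*

$$v_t=\langle p_t,q_t\rangle,\qquad A_t=q_t-v_t,\qquad w_0=p_0,\qquad w_{t+1}=w_te^{\lambda_tA_t}.$$

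*For a probability vector $u$, define*

$$\Psi_t=e^{-v_t}\sum_a\omega(A_t(a))^{\mathbf 1\{w_t(a)>u(a)\}}\,\phi(u(a),w_t(a)).$$

*Then*

$$\sum_{t<T}\lambda_t\big(e^{-v_t}-\langle u,e^{-q_t}\rangle\big)\le\Psi_0-\Psi_T. \tag{5}$$

*Moreover, $\Psi_T\ge0$ and $\Psi_0\le e^{-\min_a q_0(a)}\,\mathrm{KL}(u\|p_0)$. If $q_T\le0$, then $\Psi_T\ge\mathrm{KL}(u\|p_T)$.*

*Proof.* Fix $t$ and $a$, and abbreviate $x=u(a)$, $w=w_t(a)$ and $A=A_t(a)$. The function

$$\psi(y)=\omega(A)^{\mathbf 1\{we^y>x\}}\phi(x,we^y)$$

has derivative $\psi'(y)=\omega(A)^{\mathbf 1\{we^y>x\}}(we^y-x)$. This derivative is continuous and increasing, so $\psi$ is convex. We claim that

$$\psi(A)-\psi(0)\le wA-x(1-e^{-A}). \tag{6}$$

Suppose $A\ge0$. For $y\in[0,A]$ we have $\omega(A)\le e^{-y}\le1$. Hence $\psi'(y)\le e^{-y}(we^y-x)$, whichever sign $we^y-x$ has. Integration gives (6).

Suppose $A=-B<0$. The number $k=B/(1-e^{-B})$ lies in $[1,1+B]=[1,\omega(A)]$. Hence $\psi'(y)\ge k(we^y-x)$ for all $y$, and

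$$\psi(0)-\psi(-B)\ge wB-xkB\ge wB-x(e^B-1).$$

The last step uses $B^2\le4\sinh^2(B/2)=(e^B-1)(1-e^{-B})$. This proves (6).

By convexity, $\psi(\lambda_tA)-\psi(0)$ is at most $\lambda_t$ times the right side of (6). Sum over $a$ and multiply by $e^{-v_t}$. Since $w_t\propto p_t$, we have $\langle w_t,A_t\rangle=0$. Thus replacing $w_t$ by $w_{t+1}$ in $\Psi_t$, with $q_t$ and $v_t$ held fixed, changes it by at most

$$-\lambda_t\big(e^{-v_t}-\langle u,e^{-q_t}\rangle\big).$$

Next replace $(q_t,v_t)$ by $(q_{t+1},v_{t+1})$. We have $q_{t+1}\ge q_t$ and $v_{t+1}\ge\langle p_{t+1},q_t\rangle\ge v_t$. The two possible weights of a term are $e^{-v}$ and

$$e^{-v}\omega(q-v)=\begin{cases}e^{-q},&q\ge v,\\ e^{-v}(1+v-q),&q<v.\end{cases}$$

Both are nonincreasing in $q$ and in $v$, so this replacement cannot increase the potential. Summing over $t$ proves (5).

Each weight lies between $e^{-\max_a q_t(a)}$ and $e^{-\min_a q_t(a)}$. If $w_t=zp_t$, then

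$$\sum_a\phi(u(a),w_t(a))=\mathrm{KL}(u\|p_t)+z-1-\log z\ge\mathrm{KL}(u\|p_t),$$

with equality at $t=0$. The remaining claims follow. □

*Proof of Theorem 1.* Put $\lambda_t=\eta_t/\bar\eta$.

**(a)** Let $W=\sum_{t<T}\lambda_t$. For a sequence $x=(x_t)_{t<T}$, define

$$Z(x)=\sum_{t<T}\lambda_te^{-\bar\eta x_t},\qquad M(x)=-\frac1{\bar\eta}\log\frac{Z(x)}W.$$

The mean $M$ is concave, commutes with adding a constant, vanishes at $0$, and is at most $\max_tx_t$.

Fix $s$. Write $Z_s=Z((V_t(s))_t)$ and $Z_a=Z((Q_t(s,a))_t)$. Apply Lemma 1 with $q_t=\bar\eta Q_t(s,\cdot)\ge0$. For every distribution $\nu$ on actions,

$$Z_s\le\sum_a\nu(a)Z_a+\mathrm{KL}(\nu\|\pi_0(\cdot\mid s)).$$

Taking $\nu(a)\propto\pi_0(a\mid s)e^{-Z_a}$ gives

$$\sum_a\pi_0(a\mid s)e^{-Z_a}\le e^{-Z_s}. \tag{7}$$

The numbers $Z_s$ and $Z_a$ are all at least $N:=We^{-\bar\eta R}=1+\beta/\bar\eta>1$. The function $y\mapsto(\log(1/y))^{1-N}$ is increasing and concave on $(0,e^{-N}]$. Indeed, its derivative at $y=e^{-z}$ is $(N-1)z^{-N}e^z$, which increases with $z$ for $z\ge N$. Jensen's inequality and (7) give

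$$\sum_a\pi_0(a\mid s)Z_a^{1-N}\le Z_s^{1-N}.$$

Put $m(s)=M((V_t(s))_t)$. Since $\bar\eta(N-1)=\beta$, the last display says

$$m(s)\ge\frac1\beta\log\sum_a\pi_0(a\mid s)\exp\big(\beta M((Q_t(s,a))_t)\big).$$

Concavity of $M$, with the zero sequence assigned to termination, gives $M((Q_t(s,a))_t)\ge r(s,a)+Pm(s,a)$. The Gibbs variational inequality then yields

$$m(s)\ge\sum_au(a\mid s)\big(r(s,a)+Pm(s,a)\big)-\frac1\beta\mathrm{KL}\big(u(\cdot\mid s)\|\pi_0(\cdot\mid s)\big).$$

Iterate this inequality along $u$ until termination. We obtain $m(s)\ge V^u(s)-K_s(u\|\pi_0)/\beta$. Finally, $m(s)\le V_T(s)$.

**(b)** Apply Lemma 1 at each state with $q_t=\bar\eta(Q_t(s,\cdot)-V^\star(s))$ and comparator $u(\cdot\mid s)$. Then $q_t$ has entries in $[-\bar\eta R,0]$, and $v_t=-\bar\eta\Delta_t(s)$. On the support of $u(\cdot\mid s)$, optimality gives $q_t(a)=-\bar\eta P\Delta_t(s,a)$. Let

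$$F(s)=\sum_{t<T}\lambda_t\big(e^{\bar\eta\Delta_t(s)}-1\big)\ge S_T\Delta_T(s).$$

The function $e^x-1$ is convex and vanishes at zero. Jensen's inequality and (5) therefore give $F-P^uF\le\Psi_0-\Psi_T$. Sum along $u$ and use the lower bound on $\Psi_T$:

$$S_T\Delta_T(s)+K_s(u\|\pi_T)\le\mathbb E_s^u\sum_h\Psi_0(s_h). \tag{8}$$

By Lemma 1, the right side is at most $e^{\bar\eta R}K_s(u\|\pi_0)$. □

**What the bound means.** Part (a) says that $V_T$ dominates the optimal KL-regularized value at temperature $1/\beta$, at every state. Letting $\bar\eta\to0$ with $S_T$ fixed recovers the continuous-time bound, including its constant.

With deterministic transitions, maximizing over $u$ gives

$$V_T(s)\ge\frac1\beta\log\mathbb E_s^{\pi_0}\exp\Big(\beta\sum_hr(s_h,a_h)\Big).$$

The right side depends only on the initial distribution of returns. It is the same however an outcome is divided into individual decisions. In this deterministic case, suppose $\pi_0$ attains the optimal return from $s$ with probability $p$. Conditioning on that event gives a comparator with divergence $\log(1/p)$. Steps of size $1/R$ then give $\Delta_T(s)\le eR\log(1/p)/T$.

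**Composition with a trust radius.** Theorem 1 allows any shorter steps, so the objective cap can be combined with a movement cap. For a fixed initial distribution, let

$$d_t=\mathbb E^{\pi_t}\sum_h\operatorname{Var}_{a\sim\pi_t(\cdot\mid s_h)}Q_t(s_h,a).$$

Then $\eta^2d_t/2$ is the quadratic Fisher approximation to the trajectory divergence of a step of size $\eta$.

**Corollary 1.** *Under Assumption 1, let $\delta>0$ and $\eta_t=\min\{1/R,\sqrt{2\delta/d_t}\}$, with $\eta_t=1/R$ if $d_t=0$. For every optimal $u$,*

$$\Delta_T(s)\le\frac{eR\,K_s(u\|\pi_0)}{\min\{1,\sqrt{2\delta}\}\,T}.$$

*Proof.* We have $Q_t^2=(r+PV_t)^2\le P(V_t^2)+2Rr$. Average over actions, subtract $V_t^2$, and sum along $\pi_t$. This gives $d_t\le\mathbb E[2RV_t(s_0)-V_t(s_0)^2]\le R^2$. Hence $\eta_t\ge\min\{1,\sqrt{2\delta}\}/R$, and (4) applies. □

### 3.1 SENSITIVITY TO THE STEP AND THE GEOMETRY

Normalize $R=1$. Short steps lose in proportion to their length. To see this, let $K\ge1$ and consider two terminal actions. The better one has initial probability $e^{-K}$ and leads by $g=\min\{1,K/(2S_T)\}$. Its probability at time $T$ is at most $e^{-1/2}$, so the gap is at least $g/3$.

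Long steps fail because they promote rare actions too quickly. This obstruction applies well beyond NPG.

Call an update rule *sign-consistent* if, at every two-action state, an action whose current $Q$-value is at least the other's never loses probability.

Call it *$(\alpha,\Lambda)$-amplifying* if there are arbitrarily small $p>0$ with the following property. In every MDP with $R=1$, an action at a two-action state that has initial probability $p$ and leads by at least $1-\alpha$ has probability at least $\Lambda p$ after the first update.

**Theorem 2 (The price of amplification).** *Let $0<\alpha\le1/2$, $\Lambda\ge1$, $K\ge1$ and $T\ge1$. For every sign-consistent, $(\alpha,\Lambda)$-amplifying rule, there are an MDP and an initial policy satisfying Assumption 1 with $R=1$, a state $s$, and an optimal policy $u$ such that $K_s(u\|\pi_0)\le K$ and*

$$\Delta_T(s)\ge c_\alpha\min\Big\{1,\frac{\Lambda K}{T\log(2T)}\Big\}. \tag{9}$$

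*Each state has at most two actions, and $c_\alpha>0$ depends only on $\alpha$.*

Appendix A.1 gives the proof. There are three consequences.

**The exponent is sharp.** NPG with constant step $\eta$ is amplifying with $\Lambda=\max\{1,\tfrac12e^{(1-\alpha)\eta}\}$, as one sees by taking $p\le e^{-\eta}$. For large $\eta$, $K=1$ and $T=\lceil e^{(1-\alpha)\eta}\rceil$, the gap can therefore be at least a constant times $1/\eta$. Since $\alpha$ is arbitrary, the factor $e^{\bar\eta R}$ in (4) cannot be replaced by $Ce^{\theta\bar\eta R}$ for any $\theta<1$.

**The rate is nearly optimal.** Every sign-consistent rule is amplifying with $\Lambda=1$. Thus no step sizes improve the worst-case order $K/T$ by more than a logarithm. This includes steps that depend on the state or use full knowledge of the MDP.

**Greedy and Euclidean updates are not horizon-free.** Policy iteration, retaining the current distribution at ties, is amplifying for every $\Lambda$. So is projected Q-ascent with any fixed step, since it adds a fixed amount of probability to the leading action. For either method and every $T$, some instance with $K\le1$ retains a constant gap after $T$ updates. On the same instance, NPG with step $1$ has gap at most $e/T$.

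## 4 A GAP-SCALED RULE FOR HIGH ACCURACY

The instances in Theorem 2 can hide a large divergence behind a rare transition. When the divergence is bounded from every state, the gap shrinks everywhere, and the current gap can replace $R$ in the step.

**Theorem 3 (Steps reciprocal to the gap).** *Under Assumption 1, suppose some optimal $u$ has $\max_sK_s(u\|\pi_0)\le K$. Let $G_0\ge\|\Delta_0\|_\infty$, for example $G_0=R$, and let $0<\varepsilon<G_0$. Set*

$$n=\lceil\log_2(G_0/\varepsilon)\rceil,\qquad G_j=2^{-j}G_0.$$

*In phase $j=0,\dots,n-1$, run (2) with step $1/(4nG_j)$. End the phase at any time when $\|\Delta_t\|_\infty\le G_{j+1}$.*

*This condition holds once the phase has lasted $\lceil8en(K+1)\rceil$ steps. Ending each phase by that time gives $\|\Delta_T\|_\infty\le\varepsilon$ with*

$$T\le23(K+1)n^2. \tag{10}$$

If the gap can be monitored, the rule does not need $K$. If $K$ is known, the whole schedule can be fixed in advance.

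*Proof.* We first analyze one phase and relabel its initial policy as $\pi_0$. Suppose $\|\Delta_0\|_\infty\le G$ and $\max_sK_s(u\|\pi_0)\le K'$. Take $N$ steps of size $\eta=c/G$. We claim that, for every $s$,

$$\frac{cN}{G}\Delta_N(s)+K_s(u\|\pi_N)+1\le e^{4c}(K'+1). \tag{11}$$

We use (8) with $\bar\eta=\eta$ and a sharper bound on $\Psi_0$. Write

$$\ell(s,a)=V^\star(s)-Q^\star(s,a),\qquad b(s)=\sum_a\pi_0(a\mid s)\ell(s,a),$$

and $k(s)=\mathrm{KL}(u(\cdot\mid s)\|\pi_0(\cdot\mid s))$. We have $e^{-v_0}\le e^c$ and

$$-A_0(a)\le\eta\big(V^\star(s)-Q_0(s,a)\big)\le c+\eta\ell(s,a).$$

The weight of action $a$ in $\Psi_0(s)$ is therefore at most $e^c(1+c+\eta\ell(s,a))$. If $\ell(s,a)>0$, then $u(a\mid s)=0$, so the corresponding $\phi$ equals $\pi_0(a\mid s)$. Hence

$$\Psi_0(s)\le e^c\big[(1+c)k(s)+\eta b(s)\big]. \tag{12}$$

To sum $b$ along $u$, note that $\Delta_0=b+P^{\pi_0}\Delta_0$. Put $f=\log(1+\Delta_0/G)$, so that $0\le f\le\log2$. Apply the Gibbs inequality to the joint law of the action and next state:

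$$P^uf\le k+\log\Big(1+\frac{\Delta_0-b}{G}\Big)\le k+f-\frac b{2G}.$$

Summing along $u$ gives $\mathbb E_s^u\sum_hb(s_h)\le2G(K'+\log2)$. By (8) and (12), the left side of (11) is at most

$$e^c\big[(1+3c)K'+2c\log2\big]+1\le e^c(1+3c)(K'+1).$$

This proves (11).

Now take $c=1/(4n)$. By (11), each phase multiplies $1+\max_sK_s(u\|\pi)$ by at most $e^{1/n}$, regardless of its length. The right side of (11) is therefore at most $e(K+1)$ in all $n$ phases. After $N$ steps of phase $j$, the gap is at most $4en(K+1)G_j/N$. This is at most $G_j/2$ when $N\ge8en(K+1)$. Since $8e+1<23$, (10) follows. □

Bounds that depend on the horizon contain one power of $\log(1/\varepsilon)$. The second power in (10) is a real cost of removing the horizon, at least for predetermined schedules.

**Theorem 4 (The square is necessary for fixed schedules).** *There are absolute constants $C$ and $T_0$ with the following property. Let $T\ge T_0$, and fix any positive steps $\eta_0,\dots,\eta_{T-1}$. There are a deterministic two-action MDP and an initial policy satisfying Assumption 1 with $R=1$, and an optimal policy $u$, such that*

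$$\max_sK_s(u\|\pi_0)\le9\log T,\qquad\|\Delta_T\|_\infty\ge\exp\big(-C\sqrt{T\log T}\big).$$

Appendix A.2 gives the proof. On this class, Theorem 3 achieves error $\exp(-\Omega(\sqrt{T/\log T}))$. The best worst-case error of a fixed schedule is thus $\exp(-T^{1/2+o(1)})$.

In particular, no schedule chosen from $K$ and $\varepsilon$ alone guarantees $\mathrm{poly}(K)\log^\theta(1/\varepsilon)$ iterations with $\theta<2$. Such a guarantee would contradict Theorem 4 at $K=9\log T$ and $\varepsilon=\tfrac12\exp(-C\sqrt{T\log T})$.

| Step | Condition on the comparator | Error after $T$ steps |
|---|---|---|
| $1/R$ | Any policy with divergence $K$ from the start state | At most $eRK/(T-e)$, for $T\ge3$ |
| Constant $\eta$ | Optimal, with divergence $K$ from the start state | At most $e^{\eta R}K/(\eta T)$ |
| Reciprocal to the gap bound | Optimal, with divergence at most $K$ from every state | At most $R\,2^{-\lfloor\sqrt{T/(23(K+1))}\rfloor}$ |

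*Table 1: Horizon-free guarantees under Assumption 1, with exact action values.*

**Limitations.** The proofs use monotone improvement of every action value, so they do not cover noisy critics, function approximation or cost constraints. Evaluating a policy can still cost more at longer horizons. For an uninformative start, $K$ may itself be proportional to the horizon. Theorem 3 uses the largest gap over states rather than the gap under the initial distribution. Theorem 4 does not cover adaptive schedules or settle the dependence on $K$ in (10).

## 5 CONCLUSION

For exact tabular NPG, the number of updates can be bounded by the information needed to reach a good policy, independently of the number of decisions in an episode. An objective bound sets the step that achieves this. Much longer steps have an exponential worst-case cost, and greedy improvement loses the guarantee entirely. Extending the result to estimated action values is the main open problem.

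## A PROOFS OF THE LOWER BOUNDS

Both proofs use *chains*. At each state, *quitting* terminates with a reward in $[0,1]$, and *continuing* moves to the state below with no reward. Continuing from the bottom state terminates with reward $1$. The policy $u$ that always continues is optimal, and $V^\star=1$. Its divergence is largest at the top state, where it equals $\sum_s\log(1/\pi_0(\text{continue}\mid s))$.

### A.1 PROOF OF THEOREM 2

**Step 1: construction.** Put $a=\alpha/4$. Choose $p\le\min\{a/2,1/\Lambda\}$ for which amplification holds. Set

$$B=\log(2T/a),\qquad N=\Big\lceil\frac{B}{\Lambda p}\Big\rceil,\qquad c_j=1-2a+\frac{ja}{2T}.$$

There are two kinds of state. A *gate* has quitting reward $0$ and initially continues with probability $a$. An *exit* initially quits with probability $p$.

Place a gate at the bottom. Above it place blocks $1,\dots,T$ in order, where block $j$ has $N$ exits with quitting reward $c_j$. Insert a further gate after every $\lfloor a/p\rfloor$ exits, counting upward through all blocks. The chain ends at the top exit of block $T$.

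We have $Np\le2B/\Lambda$ and $\lfloor a/p\rfloor\ge a/(2p)$. The divergence from the top therefore satisfies

$$K_{\rm chain}\le2TNp+\Big(1+\frac{2TNp}{a}\Big)\log\frac1a\le C_\alpha\Big(1+\frac{T\log(2T)}\Lambda\Big).$$

Finally, add a one-action start state $s$ with reward zero. It enters the top of the chain with probability $\vartheta=\min\{1,K/K_{\rm chain}\}$ and otherwise terminates. Then $K_s(u\|\pi_0)\le K$.

**Step 2: the first update closes every block.** Under $\pi_0$, a gate has value at most $a$, and each exit above it adds at most $p$. All chain values are therefore at most $2a$. At every exit, quitting leads by at least $1-4a=1-\alpha$. Under $\pi_1$, every exit thus quits with probability at least $\Lambda p$. Call a block *closed* when all its exits have this property.

**Step 3: at most one block opens per update.** Suppose block $j$ is closed at time $t$. An episode entering it passes all its exits with probability at most $e^{-B}=a/(2T)$. Otherwise it earns at most $c_j$. The value at the top of block $j$ is thus at most $c_{j+1}$.

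At any exit of block $j+1$, the value of continuing is a mixture of this value, $c_{j+1}$ and $0$. It is therefore at most the quitting reward. By sign consistency, if block $j+1$ is closed at time $t$, it remains closed at time $t+1$.

By induction, all blocks $j\ge t$ are closed at time $t$, for $1\le t\le T$. At time $T$, the top of the chain has value at most $c_{T+1}\le1-a$. Hence $\Delta_T(s)\ge a\vartheta$. Since $K\ge1$, this gives (9). □

### A.2 PROOF OF THEOREM 4

Take $T$ sufficiently large throughout. We build a chain upward. Because the steps are fixed, adding a state does not change the run at the states below it.

**Step 1: the effect of one added state.** Let $e_t$ be the gap at the current top state. Partition $[0,\infty)$ into the *step intervals* $[S_t,S_{t+1})$ for $0\le t\le T$, with the convention $S_{T+1}=\infty$. Let $D(\tau)$ be the continuous function with $D(0)=0$ and slope $e_t$ on the $t$-th interval. It is nondecreasing and concave, and $D(\tau)\le\tau$.

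Add a state with quitting reward $1-g$ and initial quitting log-odds $-b$. This increases the divergence by $\log(1+e^{-b})\le e^{-b}$. By (2), its quitting log-odds at time $t$ are $x(S_t)$, where

$$x(\tau)=D(\tau)-g\tau-b.$$

Let $\sigma$ be the logistic function. The new state's gap at time $t$ is $e_t+\sigma(x(S_t))(g-e_t)$. Write $y=\log(1+e^x)$, and let $\underline\tau$ be the left endpoint of the step interval containing $\tau$. Since $y'=\sigma(x)x'$, the new integrated gap is

$$D^+(\tau)=D(\tau)+y(0)-y(\tau)+E(\tau), \tag{13}$$

where

$$E(\tau)=\int_0^\tau\big[\sigma(x(\xi))-\sigma(x(\underline\xi))\big]x'(\xi)\,d\xi.$$

The integrand is nonnegative, because $x$ is linear on each step interval. In particular,

$$D^+(\tau)\ge-\log\frac{e^{-D(\tau)}+e^{-b-g\tau}}{1+e^{-b}}\ge\min\{D(\tau),g\tau\}. \tag{14}$$

The term $E$ is the discretization error. We make it compound across scales.

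**Step 2: growth at one scale.** Suppose $X:=D(\tau)\ge4\log T$. Let $N$ step intervals meet $[2\tau,3\tau]$ in positive length. We claim that, by adding at most one state at divergence cost at most $1/T$, we can arrange

$$D^+(8\tau)\ge X\Big(1+\frac1{200N}\Big). \tag{15}$$

If $D(8\tau)\ge1.1X$, add nothing. Otherwise, concavity bounds the slope of $D$ beyond $2\tau$ by $0.1X/\tau$. Choose $g=X/(4\tau)$ and put $z(\xi)=D(\xi)-g\xi$. On $[2\tau,3\tau]$, the function $z$ is decreasing, falls by at least $0.15X$, and stays in $I=[X/4,3X/4]$.

Consider one of the $N$ pieces of this window, on which $z$ falls from $z_i$ to $z_i-h_i$. At the left endpoint of the step interval containing this piece, $z$ is at least $z_i$. The piece therefore contributes at least

$$\int_0^{h_i}\big[\sigma(z_i-b)-\sigma(z_i-\zeta-b)\big]\,d\zeta$$

to $E(8\tau)$. For $z\in I$ and $X\ge8$, we have $\int_I\sigma'(z-b)\,db\ge\sigma(2)-\tfrac12>\tfrac14$. Integrating the contribution over $b\in I$ thus gives at least $h_i^2/8$. By averaging and Cauchy–Schwarz, some $b\in I$ satisfies

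$$E(8\tau)\ge\frac2X\sum_i\frac{h_i^2}8\ge\frac{(0.15X)^2}{4XN}\ge\frac X{180N}.$$

For this $b$, the divergence cost is at most $e^{-X/4}\le1/T$. Also $x(8\tau)\le1.1X-2X-X/4\le-X$. Since $N\le T+1$,

$$y(8\tau)\le e^{-X}\le\frac{X}{1800N}.$$

Substituting into (13) proves (15).

**Step 3: growth across scales.** Start with one state that has quitting reward $0$ and initial continuing probability $T^{-8}/2$. Its gap is at least $1/2$ while $S_t\le\tau_0:=8\log T$. Hence $D(\tau_0)\ge4\log T$.

Apply Step 2 at $\tau_j=8^j\tau_0$ for $0\le j<J$, where $J=\lceil40\sqrt{T\log T}\rceil\le T$. The windows $[2\tau_j,3\tau_j]$ are disjoint and contain at most $T$ breakpoints in total. Their interval counts therefore satisfy $\sum_jN_j\le T+J\le2T$. By Cauchy–Schwarz,

$$\sum_{j<J}\log\Big(1+\frac1{200N_j}\Big)\ge\sum_{j<J}\frac1{400N_j}\ge\frac{J^2}{800T}\ge2\log T.$$

The resulting chain has $D(\tau_J)\ge T^2$. Its divergence is at most $8\log T+\log2+1$.

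**Step 4: from integrated gap to final gap.** Put $g_*=T^2/(2\tau_J)$. If $e_T\ge g_*$, add no further states.

Otherwise, let $n\le T$ be the first time with $e_n<g_*$. The function $D(\tau)-g_*\tau$ is maximized at $S_n$, and its maximum is at least $T^2/2$. Thus $n\ge1$, $D(S_n)\ge T^2/2$, and $\bar g:=D(S_n)/S_n\in[g_*,1]$.

Define $g_i=\bar g(1-i/(2T))$. Add states $i=1,\dots,T$ in order, with parameters $g=g_i$ and $b=\log T$. Their total divergence cost is at most $1$. By (14) and induction, the integrated gap of state $i$ at $S_n$ is at least $g_iS_n$. At time $n$, each added state therefore has quitting log-odds at least

$$(g_{i-1}-g_i)S_n-\log T\ge\frac T4-\log T\ge\log(2T).$$

Each then continues with probability at most $1/(2T)$.

Whenever state $i$ continues with probability at most $1/(2T)$, its gap is at least $g_i(1-1/(2T))\ge g_{i+1}$. The next update then cannot increase the continuing probability of state $i+1$. By induction, state $i$ continues with probability at most $1/(2T)$ from time $n$ through time $\min\{T,n+i-1\}$. At time $T$, the top state has gap at least $g_T/2\ge g_*/4$.

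In either case, the divergence is at most $8\log T+\log2+2\le9\log T$. The final gap is at least

$$\frac{g_*}4=\frac{T^2}{64\cdot8^J\log T}\ge\exp\big(-C\sqrt{T\log T}\big).\qquad\square$$
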